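# Hidden features in the weight correlations of one-hidden-layer Bayesian neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide Bayesian network can predict like a Gaussian process while its hidden weights become correlated. We ask whether these correlations contain features that the predictor has missed. We consider one hidden layer of width $N$, standard scaling, smooth bounded odd activations, positive temperature, and $P$ examples in dimension $d$, with $P/N$ below an explicit bound. (i) For data satisfying a delocalization condition, we derive rigorously the posterior covariance of the hidden weights: a leading rank-one correction to the prior, and the term of order $1/N$ beneath it. (ii) For erf networks on Gaussian multi-index data with bounded labels, with $P/d$ large and at most polylogarithmic, the predictor is asymptotically linear. Yet eigenvectors of the covariance recover hidden directions, selected by an explicit matrix. For some targets orthogonal to all polynomials of any prescribed degree, $P,N=O(d)$ suffices. If the matrix has a positive eigenvalue, the second eigenvector jumps from the hardest training examples to a hidden feature at a sharp threshold, of order $d\log d$ or $d\sqrt{\log d}$. (iii) In the same setting, at polynomial width, no estimator finds the missed directions from $d^{1-\eta}$ posterior samples. The features are thus learned by the ensemble and are invisible in any one network.

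*Introduction—* A network learns features when its hidden units single out the few directions of input space that matter for a task. In Bayesian networks with standard scaling, this is hard to see from the predictions. (i) When $N\to\infty$ at fixed $P$, the predictor is a Gaussian process (GP) and each unit keeps its prior law [1,2]. (ii) When the load $\alpha=P/N$ stays positive, kernel renormalization theory again gives a GP, with the kernel multiplied by a scalar [3,4].

For nonlinear activations the second statement rests on a Gaussian equivalence ansatz. Rigorous results have been obtained for linear networks [5] and for labels generated by the prior [6]. At large load, replica calculations and sampling indicate that a few units condense on the relevant directions and the ansatz fails [7].

Corti, Pacelli, Rotondo and Gherardi [8] proposed to look inside the network. Using the ansatz, they computed the distance between class manifolds and the two-point function of the hidden weights. They found finite, data-dependent corrections and interpreted them as feature learning. However, such a correction might only restate what the predictor has already fitted. Their work leaves open whether the weights of an uncondensed network identify any relevant direction that its predictor has missed.

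Results on other estimators suggest what to look for. Weight covariances are empirically related to gradient outer products [9], and the gradient outer product of kernel regression can recover a hidden subspace before prediction is accurate [10]. Input covariances weighted by a function of the labels recover hidden directions from $O(d)$ examples [11], although a few large weights can spoil them [12]. Gradient descent on narrow networks can generate such functions of the labels [13]. None of these works concerns the posterior of a wide network.

We prove three results about the exact posterior at low load.

(i) For delocalized data, the two-point function of Ref. [8] is correct through order $1/N$, after two low-rank adjustments. Its finite correction to the prior has rank one.

(ii) On Gaussian data, that rank-one term only repeats the linear fit. The $1/N$ term is a spectral estimator. It can find features that the predictor misses, and these compete with the hardest training examples.

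(iii) These features cannot be extracted from one sampled network, or even from almost $d$ of them.

*Setting of the learning problem—* The inputs $\xi_1,\dots,\xi_P$ are unit vectors in $\mathbb R^d$. They form the rows of $X$, and $G=XX^T$. The labels are $y\in\mathbb R^P$. The network is
$$f(\xi)=N^{-1/2}\sum_{i=1}^N v_i\,\sigma(w_i\cdot\xi),$$
where $\sigma\ne0$ is odd and bounded together with all its derivatives, as are erf and tanh. All weights have standard normal priors, since other variances can be absorbed in $\sigma$. The posterior $\pi$ has likelihood $\exp(-\beta|y-f(X)|^2/2)$, with $T=1/\beta>0$ fixed, and $\langle\cdot\rangle$ denotes its average. Writing $W$ for the matrix with rows $w_i$, we study
$$\mathcal M=\langle W^TW\rangle-NI=N\big(\langle w_1w_1^T\rangle-I\big).$$

For $g\sim\mathcal N(0,G)$, put $m_j=\mathbb E\,\sigma^{(j)}(g_1)$ and
$$K=\mathbb E\,\sigma(g)\sigma(g)^T,\qquad K'=\mathbb E\,\sigma'(g)\sigma'(g)^T,\qquad K''=\mathbb E\,\sigma''(g)\sigma(g)^T .$$
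Let $k(\xi)$ be the vector of values of the kernel $K$ between $\xi$ and the training inputs. Set $R_Q=(T+QK)^{-1}$ and $a_Q=R_Qy$. Fix $D\ge1$ and let $L=(\log N)^D$. We use two conditions.

**(A) Low load.** $\|\sigma'\|_\infty^2\,\|G\|\,(\beta^2|y|^2+\beta P)\le N/2$.

**(B) Delocalization.** $\|G\|\le L$, and for $Q\in[1/4,4]$ the entries of $y$, $a_Q$, $\partial_Qa_Q$, $Ga_Q$ and $G\partial_Qa_Q$ are at most $L$ in modulus.

For bounded labels and bounded $\|G\|$, condition (A) allows a fixed positive $\alpha$. We write $\tilde O(x)$ for a quantity bounded by $(\log N)^Cx$ for large $N$, with $C$ depending only on $\sigma,T,D$. Vectors carry the Euclidean norm and matrices the operator norm.

*Microscopic correlations beyond leading order—* Let $\circ$ be the entrywise product, and let $\operatorname{Diag}$ keep the diagonal of a matrix. With $a=a_Q$ and $R=R_Q$, define
$$b_Q=\sqrt Q\,m_1X^Ta,$$
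$$B_Q=Q\,X^T\Big[aa^T\circ(K'-m_1^2\mathbf 1\mathbf 1^T)-R\circ K'+\operatorname{Diag}\big(K''(aa^T-R)\big)\Big]X. \tag{1}$$
The prediction derived in Sec. S2 of Ref. [8] is $\mathcal M\simeq b_Qb_Q^T+B_Q$, with $Q$ solving the saddle-point equation
$$Q=1+\frac QN\big(a_Q^TKa_Q-\operatorname{tr}KR_Q\big). \tag{2}$$

**Theorem 1.** *Assume (A) and (B). Let $\bar Q$ and $\chi$ be the posterior mean and variance of $|v|^2/N$.*

*(a) Equation (2) has a unique positive solution. It lies in $[2/3,2]$ and equals $\bar Q+\tilde O(N^{-1/2})$.*

*(b) If $|\xi|=1$ and $|\xi\cdot X^Ta_Q|\le L$ for $Q\in[1/4,4]$, then $\langle f(\xi)\rangle=\bar Q\,k(\xi)\cdot a_{\bar Q}+\tilde O(N^{-1/2})$.*

*(c) Let $\dot b=\partial_Qb_Q|_{\bar Q}$. There is a vector $b=b_{\bar Q}+\tilde O(N^{-1/2})$ such that*
$$\mathcal M=bb^T+B_{\bar Q}+\chi\,\dot b\dot b^T+\tilde O(N^{-1/2}). \tag{3}$$
*Moreover $B_{\bar Q}=\tilde O(1)$ and $\chi|\dot b|^2=O(1)$.*

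The proof is in Secs. S1–S3 of the Supplemental Material. In particular, $\langle w_1w_1^T\rangle=I+bb^T/N+\tilde O(1/N)$. Under (A) and (B), the finite correlations of Ref. [8] therefore lie along a single direction.

*Features and hard examples in the spectrum—* We now take independent examples with $x\sim\mathcal N(0,I_d)$ and $\xi=x/|x|$. The label depends on $x$ only through $z=U^Tx\in\mathbb R^k$, where $U$ has orthonormal columns. The law of $(z,y)$ is fixed, and $y$ is bounded and not identically zero. Its linear component is $\vartheta=\mathbb E[yz]$.

The activation enters through the standard Gaussian averages
$$\kappa=\mathbb E\sigma^2-m_1^2,\qquad \kappa_1=\mathbb E\sigma'^2-m_1^2,\qquad \kappa_2=\mathbb E[\sigma\sigma'']-m_1m_3.$$
For $m_1\neq0$, define
$$\tau(y,p)=c_2(y-p)^2+c_1\,p\,(y-p),\qquad c_2=\frac{\kappa_1+\kappa_2}{(T+\kappa)^2},\quad c_1=\frac{m_3}{m_1(T+\kappa)}. \tag{4}$$
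Let $A=c_2-c_1$ be the coefficient of $p^2$. For erf, $c_2>0>c_1$ at every temperature.

Let $\Gamma$ be the compression to $\vartheta^\perp\subset\mathbb R^k$ of
$$\Gamma_0=\mathbb E\big[\tau(y,\vartheta\cdot z)\,(zz^T-I)\big].$$
Denote its eigenvalues by $\gamma_1\ge\gamma_2\ge\cdots$, reading an eigenvalue beyond the last as $0$. Let $u_1,u_2,\ldots\in\mathbb R^d$ be the images under $U$ of its orthonormal eigenvectors. These are hidden directions that a linear fit does not see. Finally, set
$$\delta=P/d,\qquad s^2=|\vartheta|^2+\mathbb E[y^2]/\delta,\qquad \Lambda=2As^2\log d .$$

Let $\psi_1,\dots,\psi_d$ be the eigenvectors of $\langle w_1w_1^T\rangle$, in decreasing order of eigenvalue. The *hardest* examples are those with the largest absolute residuals in the least-squares regression of $y$ on $X$. Limits are in probability, and two subspaces *coincide asymptotically* if the difference of their projectors tends to zero.

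**Theorem 2.** *Assume $m_1\ne0$ and $A>0$. Let $d\to\infty$ and $\delta\to\infty$, with $\delta$ at most a power of $\log d$. Let $N\ge C_0P\delta$, where $C_0$ depends only on $\sigma$, $T$ and the bound on the labels. Then (A) and (B) hold for some $D$ with probability tending to one, and:*

*(a) At a fresh input, $\langle f(\xi)\rangle-\vartheta\cdot z\to0$. If $\vartheta\ne0$, then $\psi_1$ aligns with $U\vartheta$.*

*(b) If $\Gamma$ has exactly $j$ negative eigenvalues, the span of the corresponding $u_i$ coincides asymptotically with that of the last $j$ eigenvectors. Every $u_i$ with $\gamma_i>0$ lies asymptotically in the span of the first $d/\delta$ eigenvectors.*

*(c) If $\gamma_j>\max(\gamma_{j+1},0)$ and $\limsup\Lambda/\delta<\gamma_j$, the spans of $\psi_2,\dots,\psi_{j+1}$ and of $u_1,\dots,u_j$ coincide asymptotically.*

*(d) If $\liminf\Lambda/\delta>\max(\gamma_1,0)$, then $U^T\psi_2\to0$. For every $\eta>0$, $\psi_2$ lies asymptotically in the span of the $d^\eta$ hardest training inputs.*

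The ratio $\delta$ may diverge arbitrarily slowly. By a diagonal argument, (a), (b) and (d) therefore hold to any prescribed accuracy at fixed large $\delta$ and fixed $\alpha\le1/(C_0\delta)$. This is the proportional regime.

When $\gamma_1>0$, parts (c) and (d) give an all-or-nothing transition for $\psi_2$ at
$$P_c=\frac{2A|\vartheta|^2}{\gamma_1}\,d\log d\quad(\vartheta\ne0),\qquad P_c=d\sqrt{\frac{2A\,\mathbb E[y^2]}{\gamma_1}\log d}\quad(\vartheta=0). \tag{5}$$
Near $P_c$ the required width exceeds $P$ by at most a logarithmic factor. The limiting predictor is the same on both sides.

The mechanism, derived in Sec. S4, is as follows. Up to a multiple of the identity and smaller terms, $B_{\bar Q}$ equals $\sum_\mu\tau(y_\mu,p_\mu)\xi_\mu\xi_\mu^T$, where $p$ is the linear fit. Since $\tau$ is quadratic in the labels, it can detect directions along which the labels have no low-degree component. A feature raises an eigenvalue by $\gamma_j\delta$, while the hardest example raises one by $\Lambda$.

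Three examples with $\sigma=\mathrm{erf}$ are checked in Sec. S6.

1. Let $k=1$ and $y=F(z)$, with $F\neq0$ odd, bounded, supported in $[-1,1]$, and orthogonal under the Gaussian measure to all polynomials of degree at most $q\ge1$. The predictor tends to zero, yet $\psi_d$ finds the hidden direction to any accuracy with $P,N=O(d)$. For comparison, rotation-invariant kernel regression with $P\le d^{q+1-\eta}$ fits only the part of degree at most $q$ [14].

2. For a teacher $y=\sum_{j\le k}v_j^*\sigma(z_j)$ with all $v_j^*\ne0$, the matrix $\Gamma$ is positive definite. The first $k$ eigenvectors recover the span of the teacher's weights once $P\ge Cd\log d$. In Ref. [7], the predictor resolves the directions of such a teacher only through condensation. Here no unit condenses.

3. The same holds for binary classification by the majority vote of three orthogonal half-spaces through the origin.

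*Features are invisible in individual networks—* Consider a possibly randomized unit vector $\hat u$, computed from all the weights of $n$ independent posterior samples and without access to the data. Call it *equivariant* if applying an orthogonal map to every $w_i$ applies the same map to $\hat u$, in law.

**Theorem 3.** *Assume (A) and (B). For every equivariant $\hat u$ and every unit vector $u\perp b$,*
$$\mathbb E(\hat u\cdot u)^2=\tilde O(n/d). \tag{6}$$
*In the setting of Theorem 2, let $U$ be uniformly random, $N$ at most polynomial in $d$, and $n\le d^{1-\eta}$ for some $\eta>0$. Then every estimator, equivariant or not, satisfies $\hat u\cdot u_j\to0$ for all $j$.*

The proof is in Sec. S5. Conversely, polynomially many samples suffice to estimate $\mathcal M$ with vanishing error, by averaging $W^TW$.

*Discussion and conclusions—* In the regime of Theorem 2, the predictor is linear and a sampled network reveals only the direction of that linear fit. The posterior ensemble can nevertheless recover the entire hidden subspace. This supports the view of Ref. [8] that internal observables detect learning which the predictor does not. The new information lies in the $1/N$ correlations, beneath the finite ones.

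The examples in Theorem 2(d) are determined by the data alone. They recall the architecture-independent "stragglers" observed in Ref. [15], although we prove no relation to training dynamics.

Our proofs require one hidden layer, an odd activation, positive temperature and low load. We do not claim that (A) locates the condensation threshold. For labels $\pm1$ with $\vartheta=0$ one has $\Gamma=0$, and Theorem 2 gives no recovery. The exact number of posterior samples needed to find a feature remains open.

# Supplemental Material

## S1. Derivation of the law of one hidden unit

Put $\varepsilon=N^{-1/2}$. Condition (A) gives $P+|y|^2\le CN$. Functions and juxtaposed products of vectors are taken entrywise, and $f$ now denotes the vector of training outputs. The letter $e$ denotes a deterministic unit vector, and all bounds are uniform in $e$. For random quantities, $\tilde O$ refers to every fixed $L^p$ norm unless stated otherwise. *Negligible* means smaller than every power of $1/N$.

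We use the following standard facts [16–18] about a probability density $e^{-V}$ on a convex set, with $\nabla^2V\succeq c>0$.

- The Brascamp–Lieb and Poincaré inequalities: $\operatorname{Var}F\le\langle\nabla F^T(\nabla^2V)^{-1}\nabla F\rangle\le c^{-1}\langle|\nabla F|^2\rangle$.
- Concentration: $\langle \exp(F-\langle F\rangle)\rangle\le \exp(\operatorname{Lip}(F)^2/2c)$.
- The log-Sobolev inequality: $\mathrm{KL}(\nu\|e^{-V})\le(2c)^{-1}\int|\nabla\log(\nu e^V)|^2d\nu$.
- For the standard Gaussian measure, $\|F-\mathbb EF\|_{L^p}\le C_p\|\nabla F\|_{L^p}$.

We also use Prékopa's theorem, that marginals of log-concave functions are log-concave. Log-concavity was exploited for network posteriors in a different way in Ref. [19]. Our repeated use of the Poincaré inequality follows the idea of Ref. [20].

**Truncated model.** Choose a smooth even function $\ell$ with $\ell(0)=0$, $0\le\ell''\le\beta$ and $|\ell'''|\le2\beta$. Require $\ell''=\beta$ on $[-L^4,L^4]$ and $\ell''=0$ outside $[-L^4-1,L^4+1]$. Define
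$$Z(v,y)=\mathbb E_W\exp\Big(-\sum_\mu\ell(y_\mu-f_\mu)\Big),\qquad r=\ell'(y-f),\qquad Q=|v|^2/N .$$
Then $\|r\|_\infty=\tilde O(1)$ always. Let $\mathcal V=\{\|v\|_\infty\le\log N\}$. In Secs. S1 and S2, $\langle\cdot\rangle$ is the average over $W$ in this truncated model, at fixed $v\in\mathcal V$. The labels are arbitrary for now.

Consider the energy $V=|v|^2/2+\|W\|_F^2/2+\sum_\mu\ell(y_\mu-f_\mu)$. Dropping the nonnegative term containing $\ell''$, its second derivative in a direction $(\dot v,\dot W,\dot y)$ is at least
$$|\dot v|^2+(1-\tilde O(\varepsilon))\|\dot W\|_F^2-2\varepsilon\sum_i\dot v_i\,\dot w_i\cdot X^T\big(\sigma'(Xw_i)\,r\big). \tag{S1}$$
Take $\dot v=0$. The law of $W$ satisfies the facts above with $c=1/2$, and $\log Z$ is concave in $y$ by Prékopa's theorem. Set
$$\bar r=\langle r\rangle=-\nabla_y\log Z,\qquad H=\nabla_y\bar r=\langle\operatorname{diag}\ell''\rangle-\operatorname{Cov}r .$$
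By oddness, $\bar r=0$ at $y=0$. Hence
$$0\preceq H\preceq\beta,\qquad \operatorname{Cov}r\preceq\beta,\qquad|\bar r|\le\beta|y|. \tag{S2}$$

The derivative of $H$ with respect to $y$ in direction $e$ satisfies
$$\|\partial_eH\|_F=\tilde O(1). \tag{S3}$$
To see this, let $E$ be symmetric with $\|E\|_F=1$, and let $\tilde r=r-\bar r$. Then $\operatorname{tr}EH=\langle\mathcal O\rangle$ with $\mathcal O=\sum_\mu E_{\mu\mu}\ell''_\mu-\tilde r^TE\tilde r$, and
$$\partial_e\langle\mathcal O\rangle=\langle\partial_e\mathcal O\rangle-\operatorname{Cov}(\mathcal O,e\cdot r).$$
The map $W\mapsto f$ is $\tilde O(1)$-Lipschitz. So both $|\partial_e\mathcal O|$ and $|\nabla_W\mathcal O|$ are at most $\tilde O(1)(1+|E\tilde r|)$. Since $\langle|E\tilde r|^2\rangle\le\beta$, the Poincaré inequality gives (S3).

**Removing one unit.** Fix $i$ and write $w=w_i$, $h=Xw$ and $\phi=\varepsilon v_i\sigma(h)$. Let $v^{(i)}$ be $v$ with entry $i$ set to zero. Given $w$, the other units follow the model with parameters $(v^{(i)},y-\phi)$. Denote its $\log Z$, $\bar r$ and $H$ by $\Phi(w)$, $\rho(w)$ and $H_i(w)$. Thus $\rho=\langle r\mid w\rangle$, and $w$ has law $\nu\propto \exp(-|w|^2/2+\Phi)$. With $x_e=Xe$,
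$$\nabla\Phi=\varepsilon v_iX^T(\sigma'(h)\rho),$$
$$\partial_e^2\Phi=\varepsilon v_i\,(x_e^2\sigma''(h))\cdot\rho-\varepsilon^2v_i^2\,(x_e\sigma'(h))^TH_i\,(x_e\sigma'(h)). \tag{S4}$$
In particular $\nabla^2\Phi=\tilde O(\varepsilon)$ everywhere. Both $\phi$ and $\rho$ are $\tilde O(\varepsilon)$-Lipschitz in $w$. Since $|\phi|\le C\log N$, we also have $|\rho-\bar r|=\tilde O(1)$ everywhere.

The law of total covariance gives $H=\langle H_i\rangle-\operatorname{Cov}\rho=\langle H_i\rangle+\tilde O(\varepsilon^2)$. By symmetry of third derivatives, the Jacobian of $y\mapsto He$ is $\partial_eH$. So the Jacobian of $w\mapsto H_ie$ has Frobenius norm $\tilde O(\varepsilon)$, by (S3). The Poincaré inequality, applied to each coordinate, gives $\langle|(H_i-H)e|^2\rangle=\tilde O(\varepsilon^2)$.

Define a centered vector $\zeta$ by the first equality below. Since $\nabla(e\cdot\zeta)=(\nabla\phi)^T(H-H_i)e$, another application of the Poincaré inequality yields
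$$\rho=\bar r-H(\phi-\langle\phi\rangle)+\zeta,\qquad\operatorname{Cov}\zeta=\tilde O(\varepsilon^4),\qquad\langle|\zeta|^2\rangle=\tilde O(\varepsilon^2). \tag{S5}$$

**Coupling to the prior.** Run the stationary diffusion $dw_t=(-w_t+\nabla\Phi(w_t))dt+\sqrt2\,dB_t$ for $t\in\mathbb R$. Variation of constants gives
$$w_t=\omega_t+\int_0^\infty \mathrm e^{-t'}\nabla\Phi(w_{t-t'})\,dt',$$
where $\omega$ is a standard stationary Ornstein–Uhlenbeck process. Put $g_t=X\omega_t$, $g=g_0$ and $\Delta=h-g$. By (S4), $|Xw_t-g_t|=\tilde O(1)$ always. Replacing $\sigma'(Xw_t)\rho(w_t)$ by $\sigma'(g_t)\bar r$ under the integral gives
$$|\Delta|=\tilde O(1),\qquad\Delta=\Delta^0+\tilde O(\varepsilon),\qquad\Delta^0=\varepsilon v_i\int_0^\infty \mathrm e^{-t}\,G(\sigma'(g_{-t})\bar r)\,dt. \tag{S6}$$
Note that $\Delta^0$ is even under the symmetry $\omega\to-\omega$.

Assume provisionally that
$$\|G\bar r\|_\infty\le2L^3. \tag{S7}$$
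Each entry of $G(\sigma'(g)\bar r)$ has mean $m_1(G\bar r)_\mu$ and is $\tilde O(1)$-Lipschitz in $\omega_0$. Concentration gives
$$\|G(\sigma'(g)\bar r)\|_\infty=\tilde O(1),\qquad\|\Delta\|_\infty=\tilde O(\varepsilon). \tag{S8}$$

Let $F$ be any function bounded together with all its derivatives. Since $|\Delta^2|\le\|\Delta\|_\infty|\Delta|$, Taylor's formula gives
$$F(h)=F(g)+F'(g)\Delta^0+\tilde O(\varepsilon). \tag{S9}$$
By (S8), the function $(eF'(g))^TG(\sigma'(g_{-t})\bar r)$ has gradient $\tilde O(1)$ in the Gaussian pair $(\omega_0,\omega_{-t})$. It therefore equals its mean up to $\tilde O(1)$. The Gaussian covariance identity reads
$$\int_0^\infty \mathrm e^{-t}G_{\mu\nu}\,\mathbb E[F'(g_\mu)\sigma'(g_{-t,\nu})]\,dt=\mathbb E[F(g_\mu)\sigma(g_\nu)]=:K^F_{\mu\nu}.$$
Consequently,
$$e\cdot F(h)=e\cdot F(g)+\varepsilon v_i\,e^TK^F\bar r+\tilde O(\varepsilon). \tag{S10}$$
Here $K^F=\tilde O(1)$ by the Gaussian Poincaré inequality, and $K^F=0$ for even $F$. Finally, (S5) and (S6) give, in mean square,
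$$\rho-\bar r=-\varepsilon v_iH\sigma(g)+\tilde O(\varepsilon). \tag{S11}$$

## S2. Derivation of the weight correlations at fixed readout

**Output statistics.** For odd $F$, put $f^F=\varepsilon\sum_iv_iF(Xw_i)$. We claim that (S7) implies
$$\langle f^F\rangle=QK^F\bar r+\tilde O(\varepsilon),\qquad\operatorname{Cov}(f^F,r)=-QK^FH+\tilde O(\varepsilon). \tag{S12}$$
By (S5) and (S10), $\operatorname{Cov}(F(h),\rho)=-\varepsilon v_iK^FH+\tilde O(\varepsilon^2)$. Multiplying by $\varepsilon v_i$ and summing over $i$ proves the second formula.

The first formula needs one more order than (S10) provides. Define the even function
$$\hat F(x)=\int_0^\infty \mathrm e^{-t}\,\mathbb E F'\big(\mathrm e^{-t}x+\sqrt{1-\mathrm e^{-2t}}\,\mathsf z\big)\,dt,\qquad \mathsf z\sim\mathcal N(0,1).$$
It is bounded with all its derivatives and solves Stein's equation $x\hat F-\hat F'=F$. Integration by parts under $\nu$ gives
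$$e\cdot\langle F(h)\rangle=\varepsilon v_i\langle\Psi(h,\rho)\rangle,\qquad\Psi(h,\rho)=(e\hat F(h))^TG(\sigma'(h)\rho).$$

Expand both factors by (S9). The remainder in the first factor is controlled by (S8), and the remainder in the second by $\|\bar r\|_\infty=\tilde O(1)$. The product of the two increments is at most $\tilde O(1)\|\Delta\|_\infty|\Delta|$. Thus
$$\Psi(h,\bar r)=\Psi(g,\bar r)+(e\hat F'(g)\Delta^0)^TG(\sigma'(g)\bar r)+(e\hat F(g))^TG(\sigma''(g)\Delta^0\bar r)+\tilde O(\varepsilon).$$
By (S8) and (S11), in mean square,
$$\Psi(h,\rho-\bar r)=-\varepsilon v_i\Psi(g,H\sigma(g))+\tilde O(\varepsilon).$$
The three explicit corrections are odd under $\omega\to-\omega$, so their means vanish. Gaussian integration by parts gives $\mathbb E\Psi(g,\bar r)=e^TK^F\bar r$. Summing over $i$ proves (S12).

**Closing the equations.** Call $(v,y)$ *admissible* if $v\in\mathcal V$, $Q\le4$, and the entries of $y$, $R_Qy$ and $GR_Qy$ are at most $L^3$ in modulus. We claim that the truncation is then active with negligible probability, and
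$$\bar r=R_Qy+\tilde O(\varepsilon),\qquad H=R_Q+\tilde O(\varepsilon). \tag{S13}$$

Use labels $ty$ with $0\le t\le1$. Suppose that, at some $t$, both (S7) and $\|\langle f\rangle\|_\infty\le(2+T)L^3$ hold. Each $f_\mu$ is $2\|\sigma'\|_\infty$-Lipschitz in $W$, so the event $\|ty-f\|_\infty>L^4$ is negligible. Hence $T\bar r=ty-\langle f\rangle$ up to a negligible error.

Equation (S12) now gives $\bar r=tR_Qy+\tilde O(\varepsilon)$. This improves the two assumed bounds to $L^3+o(1)$ and $(1+T)L^3+o(1)$. Both quantities vanish at $t=0$, so by continuity the bounds hold up to $t=1$.

At $t=1$, up to negligible errors, $\operatorname{Cov}(f,r)=-T\operatorname{Cov}r=TH-I$. With (S12) this gives $(T+QK)H=I+\tilde O(\varepsilon)$, proving (S13).

**The weights.** Return to the given labels, and let $v$ belong to
$$\mathcal V_0=\mathcal V\cap\{1/3\le Q\le4\}.$$
By (B), the pair $(v,y)$ is admissible. So is every $(v^{(i)},y-\phi)$, because $|\phi|\le C\log N$. Hence $H_i(w)=R+\tilde O(\varepsilon)$ for every $w$, where $R=R_Q$. Write $a=a_Q$. Two integrations by parts give
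$$\langle(e\cdot w_i)^2\rangle-1=\langle(\partial_e\Phi)^2+\partial_e^2\Phi\rangle .$$

By (S4), (S8), (S12) and (S13), the sum over $i$ of $\langle\partial_e^2\Phi\rangle$ is
$$x_e^2\cdot\langle f^{\sigma''}r\rangle-Q\,x_e^T(R\circ K')x_e+\tilde O(\varepsilon)
=Q\,x_e^T\big[\operatorname{Diag}(K''(aa^T-R))-R\circ K'\big]x_e+\tilde O(\varepsilon).$$

For the other term, write $\nabla\Phi=\varepsilon v_iY_i$. Equations (S8), (S10) and (S11) give, in mean square,
$$e\cdot Y_i=(x_e\bar r)\cdot\sigma'(g)-\varepsilon v_i\,(x_e\sigma'(g))^TH\sigma(g)+\tilde O(\varepsilon).$$
The form $(x_e\sigma'(g))^TH\sigma(g)$ is odd. Its gradient is $\tilde O(1)$, because $\|H\sigma(g)\|_\infty=\tilde O(1)$ by concentration. The form itself is therefore $\tilde O(1)$, and
$$\langle Y_i\rangle=m_1X^Ta+\tilde O(\varepsilon),\qquad\operatorname{Cov}Y_i=X^T\big[aa^T\circ(K'-m_1^2\mathbf 1\mathbf 1^T)\big]X+\tilde O(\varepsilon). \tag{S14}$$

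Put $b(v)=Q^{-1/2}\sum_i\varepsilon^2v_i^2\langle Y_i\rangle$. Expanding around this weighted mean shows that $\sum_i\varepsilon^2v_i^2\langle Y_i\rangle\langle Y_i\rangle^T=b(v)b(v)^T+\tilde O(\varepsilon^2)$. We conclude that
$$\langle W^TW\rangle-NI=b(v)b(v)^T+B_Q+\tilde O(\varepsilon),\qquad b(v)=b_Q+\tilde O(\varepsilon). \tag{S15}$$

## S3. Average over the readout and proof of Theorem 1

Let $\hat\pi$ be the joint posterior of $(v,W)$ with loss $\ell$. By Jensen's inequality, its density with respect to the prior is at most $\exp(CN)$. All fixed moments of $|v|$ and $|We|$ are therefore polynomially bounded in $N$. Negligible events can thus be discarded in the averages below.

**No unit condenses.** Let $S$ be a set of units, and suppose that zeroing the entries of $v$ in $S$ gives $v'\in\mathcal V$. Then $Z(v,y)=\mathbb E Z(v',y-\sum_{i\in S}\phi_i)$, where the $\phi_i$ are independent and centered under the prior.

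Let $\bar r'$ correspond to $(v',y)$. By (S2) and (A), the function $\bar r'\cdot\phi_i$ has squared Lipschitz constant at most $v_i^2/2$. Also $\beta\,\mathbb E|\phi_i|^2\le v_i^2/2$. Concavity of $\log Z$ gives the upper bound below, and $H\preceq\beta$ with Jensen's inequality gives the lower bound:
$$\exp\Big(-\sum_{i\in S}\frac{v_i^2}4\Big)\le\frac{Z(v,y)}{Z(v',y)}\le\exp\Big(\sum_{i\in S}\frac{v_i^2}4\Big).$$
The probability that $|v_i|>\log N$ exactly for $i\in S$ is thus at most $q_N^{|S|}$, where
$$q_N=\frac{\mathbb E[\exp(v_1^2/4);\,|v_1|>\log N]}{\mathbb E[\exp(-v_1^2/4);\,|v_1|\le\log N]}\le C\exp\Big(-\frac{\log^2N}4\Big).$$
Hence $\hat\pi(v\notin\mathcal V)\le(1+q_N)^N-1$, which is negligible.

**Concentration of $Q$.** By the Brascamp–Lieb inequality, the second derivative of $-\log\int \mathrm e^{-V}dW$ in direction $\dot v$ is at least $\langle\min_{\dot W}\nabla^2V[\dot v,\dot W]\rangle$. By (S1), (S2) and (A), this is at least
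$$|\dot v|^2\Big(1-(1+o(1))\frac{\|\sigma'\|_\infty^2\|G\|\langle|r|^2\rangle}N\Big)\ge\frac{|\dot v|^2}3 .$$
So the marginal law of $v$ on the cube $\mathcal V$ is strongly log-concave. It is also even. Hence $\langle Q\rangle\le3$, $\operatorname{Var}Q\le36/N$, and $|v|$ has sub-Gaussian fluctuations of order one.

Integration by parts in $v_i$ under $\hat\pi$, together with $|\Delta|=\tilde O(1)$, gives
$$\langle v_i^2\rangle-1\ge-\frac\beta N\langle|\sigma(Xw_i)|^2\rangle\ge-\frac\beta N\operatorname{tr}K-o(1)\ge-\frac12-o(1).$$
Therefore $\hat\pi(v\notin\mathcal V_0)$ is negligible.

**Removing the truncation.** Let $\Omega$ be the event $\|y-f\|_\infty\le L^4$. Its complement is negligible under $\hat\pi$, by Sec. S2. The true likelihood is at most the truncated one, with equality on $\Omega$. Thus $d\pi/d\hat\pi\le1/\hat\pi(\Omega)$ everywhere, and $d\pi/d\hat\pi\ge1$ on $\Omega$. We may therefore compute under $\hat\pi(\cdot\mid v\in\mathcal V_0)$ with negligible error.

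**Part (a).** Write (2) as $Q=1+\Sigma(Q)$. Diagonalizing $K$ and using $\|K\|\le\|\sigma'\|_\infty^2\|G\|$ gives
$$|\Sigma'|\le(\beta^2\|K\||y|^2+\beta\operatorname{tr}K)/N\le1/2.$$
Since $\Sigma(0)=0$, there is a unique solution, and it lies in $[2/3,2]$. Integration by parts gives $\langle|v|^2\rangle=N+\langle r\cdot f\rangle$. By (S12), (S13) and concentration of $Q$, this reads $\bar Q=1+\Sigma(\bar Q)+\tilde O(\varepsilon)$, which proves (a).

**Part (b).** Append $\xi$ to $X$ as a row with zero loss. The proof of (S12) is unchanged, and (S7) holds for the new row by hypothesis. Hence $\langle f(\xi)\mid v\rangle=Q\,k(\xi)\cdot a_Q+\tilde O(\varepsilon)$. The second $Q$-derivative of the main term is $\tilde O(\sqrt N)$, while $\chi=O(1/N)$. Taylor expansion around $\bar Q$ proves (b).

**Part (c).** For standard normal variables $g_1,g_2$ with correlation $t$, the Hermite expansion reads
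$$\mathbb E[F_1(g_1)F_2(g_2)]=\sum_{j\ge0}\mathbb EF_1^{(j)}\,\mathbb EF_2^{(j)}\,\frac{t^j}{j!}, \tag{S16}$$
with absolutely summable coefficients. Since $\sum_\nu G_{\mu\nu}^2\le\|G\|$, the matrix $K''-m_1m_3G$ has absolute row sums $\tilde O(1)$. Also $K'-m_1^2\mathbf 1\mathbf 1^T=\operatorname{Cov}\sigma'(g)=\tilde O(1)$. Recall Schur's inequality, $\|E\circ E'\|\le\max_\mu E_{\mu\mu}\|E'\|$ for $E\succeq0$. With (B), these bounds show that $B_Q$ and $\partial_QB_Q$ are $\tilde O(1)$. Hence $\langle B_Q\rangle=B_{\bar Q}+\tilde O(\varepsilon)$.

By (A), the first two derivatives of $b_Q$ are $O(\sqrt N)$. This gives $\chi|\dot b|^2=O(1)$ and
$$b(v)=b_{\bar Q}+(Q-\bar Q)\dot b+\tilde O(\varepsilon).$$
Averaging (S15), with $b=\langle b(v)\rangle$, proves (3). ∎

## S4. Derivation of the spectrum and proof of Theorem 2

In this section estimates hold in probability, and $\tilde O$ hides powers of $\log d$. Write $\|q\|_{j,P}=(P^{-1}\sum_\mu|q_\mu|^j)^{1/j}$.

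An $m\times d$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt d+t$, except with probability $\exp(-t^2/2)$. For $m\ge d$, its least singular value is at least $\sqrt m-\sqrt d-t$ with the same exception [21]. All row norms here are $(1+o(1))\sqrt d$, so $X^TX=\delta(I+o(1))$.

**Weighted covariances.** Fix $\eta>0$. A union bound over the at most $(\mathrm eP/m)^m$ sets $S$ of each size $m$ gives $\|X_S\|^2\le1+\eta+C_\eta\delta(|S|/P)^{3/4}$ for all row submatrices $X_S$. For a vector $q\ge0$, integrate this bound over the level sets $S=\{\mu:q_\mu>t\}$, using $|S|/P\le\min(1,\|q\|_{2,P}^2/t^2)$. Simultaneously for all $q\ge0$, we obtain
$$\|q\|_\infty\le\|X^T\operatorname{diag}(q)X\|\le(1+\eta)\|q\|_\infty+3C_\eta\delta\|q\|_{2,P}. \tag{S17}$$

**The linear fit.** Put $\hat\vartheta_\varrho=(X^TX+\varrho)^{-1}X^Ty$ and $p_\varrho=X\hat\vartheta_\varrho$. The following hold uniformly for $\varrho$ in any fixed complex disc.

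(R1) $|\hat\vartheta_\varrho|=(1+o(1))s\sqrt d$ and $\hat\vartheta_\varrho/\sqrt d=U\vartheta+o(1)$. If $\vartheta=0$, then $|U^T\hat\vartheta_\varrho|=o(|\hat\vartheta_\varrho|)$.

(R2) $\|p_\varrho-(\vartheta\cdot z_\mu)_\mu\|_{4,P}\to0$ and $\|p_\varrho\|_{4,P}=O(s)$.

(R3) $\|p_\varrho-p_0\|_\infty=o(s\sqrt{\log d})$ and $\|p_0\|_\infty=(1+o(1))s\sqrt{2\log d}$. For fixed $\eta\in(0,1)$, at most $d^{2\eta}$ indices satisfy $p_{0,\mu}^2\ge2(1-\eta)s^2\log d$.

To prove (R1), note that $X^Ty$ has mean $Pd^{-1/2}U(\vartheta+O(d^{-1/2}))$. By Chebyshev's inequality, its centered part has squared norm $(1+o(1))P\,\mathbb Ey^2$, and projection $O(\sqrt\delta)$ on the columns of $U$. Multiplying by $(X^TX+\varrho)^{-1}=\delta^{-1}(I+o(1))$ gives (R1).

Let a superscript $(\mu)$ denote omission of example $\mu$. Omission changes $X^TX$ and $X^Ty$ by $O(1)$, so the estimates above hold for all these subsamples simultaneously. When studying index $\mu$, we condition on the other examples and assume that they satisfy these estimates. The Sherman–Morrison formula gives
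$$p_{\varrho,\mu}=(1-l_\mu)\,\xi_\mu\cdot\hat\vartheta^{(\mu)}_\varrho+l_\mu y_\mu,\qquad l_\mu=\xi_\mu^T(X^TX+\varrho)^{-1}\xi_\mu=O(1/\delta)=o(s).$$

A uniform unit vector satisfies $\mathbb P(|\xi\cdot e|>t)\le2\exp(-dt^2/2)$. Thus $\tilde p_\mu=\xi_\mu\cdot\hat\vartheta^{(\mu)}_0$ has tail at most $2\exp(-(1-o(1))t^2/2s^2)$. In the power series of $\hat\vartheta^{(\mu)}_\varrho$ in $\varrho$, the $j$th coefficient has norm at most $2s\sqrt d\,(2/\delta)^j$. By the triangle inequality, $\sup_\varrho|\xi_\mu\cdot\hat\vartheta^{(\mu)}_\varrho-\tilde p_\mu|$ has sub-Gaussian norm $O(s/\delta)$. By (R1), $\tilde p_\mu-\vartheta\cdot z_\mu$ has fourth moment $o(1)$. Markov's inequality and a union bound now give (R2), and all of (R3) except the lower bound on the maximum.

For that bound, omit the block $S$ of the first $\lceil d^{1-\eta}\rceil$ examples, and let $\hat\vartheta^S$ be the resulting least-squares vector. The variables $\xi_\mu\cdot\hat\vartheta^S$, $\mu\in S$, are conditionally independent. Each exceeds $s\sqrt{2(1-2\eta)\log d}$ with probability $d^{-1+2\eta+o(1)}$, so at least one does. Moreover,
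$$\hat\vartheta^{(\mu)}_0-\hat\vartheta^S=(X^TX-\xi_\mu\xi_\mu^T)^{-1}\sum_{\nu\in S\setminus\{\mu\}}\xi_\nu(y_\nu-\xi_\nu\cdot\hat\vartheta^S).$$
This vector has norm $\tilde O(|S|^{1/2})$ and is independent of $\xi_\mu$. Its product with $\xi_\mu$ is therefore $\tilde O(d^{-\eta/2})$, uniformly in $\mu\in S$. Letting $\eta\to0$ completes (R3).

**Reduction of the kernels.** We use the usual linearization of inner-product kernels [14,22], with explicit rates. Let $E_2$ and $E_3$ have zero diagonal, and off-diagonal entries $G_{\mu\nu}^2-1/d$ and $G_{\mu\nu}^3-3G_{\mu\nu}/(d+2)$ respectively. These are Gegenbauer polynomials. The integral operator of degree $j$ on the sphere has $O(d^j)$ nonzero eigenvalues, each of size $O(d^{-j})$. Separating cycles with distinct and repeated indices gives
$$\mathbb E\operatorname{tr}E_j^4\le C(P^4d^{-3j}+P^3d^{-2j}).$$
Powers $j\ge4$ in (S16) are controlled by row sums, since $G_{\mu\nu}=\tilde O(d^{-1/2})$ off the diagonal. Hence
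$$K=m_1^2G+\kappa I+O(d^{-0.7}),\qquad K''=m_1m_3G+\kappa_2I+O(d^{-0.7}),$$
$$K'=\Big(m_1^2+\frac{m_3^2}{2d}\Big)\mathbf 1\mathbf 1^T+\kappa_1I+O(d^{-0.2}).$$

Set $\lambda=T+Q\kappa$ and $\varrho=\lambda/(Qm_1^2)$. Uniformly for $Q\in[1/4,4]$,
$$R_Q=\lambda^{-1}\big(I-X(X^TX+\varrho)^{-1}X^T\big)+O(d^{-0.7}),$$
$$a_Q=\frac{y-p_\varrho}\lambda+O(d^{-0.1}),\qquad Qm_1^2X^Ta_Q=\hat\vartheta_\varrho+O(d^{-0.1}).$$
The same error bounds hold after one $Q$-derivative. Condition (B) follows from (R3) and Cauchy's estimate in $\varrho$. Condition (A) follows from $\|G\|\le2\delta$ for $C_0$ large enough. Since $|\Sigma(Q)|\le(\beta|y|^2+P)/N\to0$, we have $\bar Q\to1$.

At a fresh input, the power-series bound above verifies the hypothesis of Theorem 1(b). Also $k(\xi)=m_1^2X\xi+\tilde O(d^{-1})$. Thus $\langle f(\xi)\rangle=\xi\cdot\hat\vartheta_\varrho+o(1)=\vartheta\cdot z+o(1)$, which is the first claim of (a).

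Now take $Q=\bar Q$ and write $p=p_\varrho$, $\hat\vartheta=\hat\vartheta_\varrho$. The formulas above give
$$X^TRX=O(1),\quad R_{\mu\mu}=\lambda^{-1}+O(1/\delta),\quad(GR)_{\mu\mu}=O(1/\delta),\quad|X^Ta|^2/d=O(1).$$
With Schur's inequality, the terms of (1) containing $R$ therefore sum to a bounded multiple of $X^TX$, plus $O(1)$. The other terms give $X^T\operatorname{diag}(\tau_\mu)X+O(1)$, where
$$\tau_\mu=\frac{\bar Q(\kappa_1+\kappa_2)}{\lambda^2}(y_\mu-p_\mu)^2+\frac{m_3}{m_1\lambda}\,p_\mu(y_\mu-p_\mu).$$
These coefficients converge to $c_2$ and $c_1$.

**Separating features from hard examples.** Let $\tau^0_\mu=\min\{\tau(y_\mu,\vartheta\cdot z_\mu),\delta^{1/4}\}$. The matrices $\tau_\mu^0\xi_\mu\xi_\mu^T$ are independent, and $\tau^0_\mu\ge-C$ because $A>0$. Bernstein's inequality on a net of the sphere shows that their sum is within $O(\delta^{3/4})$ of its mean. That mean is $\delta(\mathbb E\tau^0_1\,I+U\Gamma_0U^T)+o(\delta)$.

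Put $q_\mu=\tau_\mu-\tau_\mu^0$. By (R2), $\|q\|_{2,P}\to0$. Since $q_\mu\ge-C-\delta^{1/4}$, the negative part of $q$ contributes $o(\delta)$ by (S17). Let $q^+$ be the positive part and $\mathcal S=X^T\operatorname{diag}(q^+)X\succeq0$. Theorem 1 now gives, for a scalar $c$,
$$\mathcal M=cI+bb^T+\delta\,U\Gamma_0U^T+\mathcal S+o(\delta). \tag{S18}$$
By (R3), $\|q^+\|_\infty=\Lambda+o(\Lambda+\delta)$. Thus (S17) yields
$$\|\mathcal S\|=\Lambda+o(\Lambda+\delta). \tag{S19}$$

We have $b=\hat\vartheta/(m_1\sqrt{\bar Q})+o(1)$, so $|b|\ge d^{0.4}$. The remainder $E=\mathcal M-cI-bb^T$ is $\tilde O(1)$. Let $\Pi=I-\psi_1\psi_1^T$. The eigenvalue equation gives $(b\cdot\psi_1)\Pi b=-\Pi E\psi_1$, and $(b\cdot\psi_1)^2\ge|b|^2-2\|E\|$. Hence $\Pi b=o(1)$ and $\psi_1=\pm\hat\vartheta/|\hat\vartheta|+O(d^{-1/3})$. With (R1), this completes (a).

Extend $\Gamma$ by zero along $\vartheta$. Then (R1) and (S18) give
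$$\mathcal N:=\frac{\Pi(\mathcal M-cI)\Pi}\delta=U\Gamma U^T+\frac{\Pi\mathcal S\Pi}\delta+o(1). \tag{S20}$$
This matrix vanishes on $\psi_1$ and preserves the order of the eigenvalues of $\psi_2,\dots,\psi_d$. The Cauchy–Schwarz inequality and (R2) give
$$\|U^T\mathcal SU\|\le C\delta\|q\|_{2,P}=o(\delta),$$
$$\psi_1^T\mathcal S\psi_1\le C\delta\|q\|_{2,P}\,\|p\|_{4,P}^2/s^2+o(1)=o(\delta). \tag{S21}$$
Since $\mathcal S\succeq0$, it follows that $U^T\Pi\mathcal S\Pi U=o(\delta)$ as well.

**Part (b).** Test $\mathcal N$ on the span of the $u_i$ with $\gamma_i<0$. Its lowest $j$ eigenvalues are then negative, with sum at most $\sum_{\gamma_i<0}\gamma_i+o(1)$. Let $\mathcal P$ project on their eigenvectors. Positivity of $\mathcal S$ bounds the same sum below by $\sum_{\gamma_i<0}\gamma_i|\mathcal Pu_i|^2-o(1)$. Hence $|\mathcal Pu_i|\to1$ for these $i$, which proves the first claim.

Now let $\gamma_i>0$. Project $u_i$ on the spectral subspace where $\Pi\mathcal S\Pi\le\eta\delta$, obtaining $u'$. By (S21), $u'=u_i+o(1)$, and therefore $|\mathcal Nu'-\gamma_iu'|\le\eta+o(1)$. Since $\eta$ is arbitrary, $u_i$ lies asymptotically in the spectral subspace $\mathcal N>\gamma_i/2$.

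Only $o(d/\delta)$ examples have $q_\mu>\gamma_i\delta/8$, because $\|q\|_{2,P}\to0$. By (S17), the others contribute at most $\gamma_i/4+o(1)$ to $\mathcal S/\delta$. So this subspace has dimension at most $k+o(d/\delta)$, which proves the second claim.

**Parts (c) and (d).** For positive semidefinite $\mathcal S$ we have $|\mathcal Se|^2\le\|\mathcal S\|\,e^T\mathcal Se$. Equations (S19)–(S21) therefore give
$$\delta\mathcal N=\delta\,U\Gamma U^T+\mathcal S_\perp+o(\Lambda+\delta),$$
$$\mathcal S_\perp:=(I-UU^T)\mathcal S(I-UU^T)=\mathcal S+o(\Lambda+\delta).$$
The two main terms act on orthogonal subspaces. Under (c), the eigenvalues $\delta\gamma_1,\dots,\delta\gamma_j$ are separated from the others by a gap of order $\delta$, while the error is $o(\delta)$. The corresponding spectral projectors converge, which proves (c).

Under (d), the top eigenvalue is $(1+o(1))\Lambda$. Projecting the eigenvalue equation on $U$ gives $U^T\psi_2\to0$, and then $\mathcal S\psi_2=\Lambda\psi_2+o(\Lambda)$. Split $\mathcal S=\mathcal S_1+\mathcal S_2$, where $\mathcal S_1$ contains the examples with $q_\mu>(1-\eta)\Lambda$. By (S17), $\|\mathcal S+\eta\mathcal S_2\|\le(1+o(1))\Lambda$. Evaluating on $\psi_2$ gives $\psi_2^T\mathcal S_2\psi_2=o(\Lambda)$, and hence
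$$\psi_2=\mathcal S_1\psi_2/\Lambda+o(1).$$

Here $s\sqrt{\log d}\to\infty$, while the labels are bounded. So any example at least as hard as one in $\mathcal S_1$ has $p_{0,\mu}^2\ge2(1-2\eta)s^2\log d$. By (R3), there are at most $d^{4\eta}$ such examples. Since $\eta$ is arbitrary, (d) follows. ∎

## S5. Reflections of the posterior and proof of Theorem 3

Let $J=I-2ee^T$ with $e\perp b$, and let $J\pi$ be the image of $\pi$ when every $w_i$ is reflected by $J$. We first show that
$$\mathrm{KL}(\pi\|J\pi)=\tilde O(1). \tag{S22}$$
Put $\phi_i^-=\phi(Jw_i)-\phi(w_i)$ and $f^-=\sum_i\phi_i^-$. Since the prior is invariant,
$$\mathrm{KL}(\pi\|J\pi)=\big\langle-\beta(y-f)\cdot f^-+\tfrac\beta2|f^-|^2\big\rangle .$$
By Sec. S3, we may pass to the truncated model, replace $\beta(y-f)$ by $r$, and fix $v\in\mathcal V_0$ with $|Q-\bar Q|\le\varepsilon\log N$. Then $e\cdot b_Q=\tilde O(1)$, and (S14) gives $\langle(e\cdot\nabla\Phi)^2\rangle=\tilde O(\varepsilon^2)$. Since $\langle w\rangle=\langle\nabla\Phi\rangle$, we also have $\langle(e\cdot w)^2\rangle\le3$.

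The log-Sobolev inequality and $\nabla^2\Phi=\tilde O(\varepsilon)$ now give, for each unit,
$$\mathrm{KL}(\nu\|J\nu)=\langle\Phi(w)-\Phi(Jw)\rangle\le\langle|\nabla\Phi(w)-J\nabla\Phi(Jw)|^2\rangle=\tilde O(\varepsilon^2).$$
By concavity of $\log Z$, $-\rho\cdot\phi_i^-\le\Phi(w)-\Phi(Jw)$. Summing over the units gives $-\langle r\cdot f^-\rangle\le\tilde O(1)$.

Entry $\mu$ of $\phi_i^-$ and its gradient are both bounded by $C\varepsilon|v_i||\xi_\mu\cdot e|(1+|e\cdot w_i|)$. The Poincaré inequality therefore gives $\operatorname{tr}\operatorname{Cov}f^-=\tilde O(1)$. Moreover, $\phi_i^-$ changes sign under $J$. By the Cauchy–Schwarz inequality and $\int(\sqrt\nu-\sqrt{J\nu})^2\le\mathrm{KL}(\nu\|J\nu)$,
$$|\langle\phi_i^-\rangle|=\tfrac12\Big|\int\phi_i^-\,d(\nu-J\nu)\Big|\le\langle|\phi_i^-|^2\rangle^{1/2}\,\mathrm{KL}(\nu\|J\nu)^{1/2}=\tilde O(\varepsilon^2).$$
Thus $\langle|f^-|^2\rangle=\tilde O(1)$, which proves (S22).

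Let $u,u'\perp b$ be unit vectors, and let $J$ be the reflection exchanging them. By equivariance, $\hat u\cdot u$ under $(J\pi)^{\otimes n}$ has the law of $\hat u\cdot u'$ under $\pi^{\otimes n}$. The variational formula for relative entropy gives
$$\frac{d-1}4\,\mathbb E(\hat u\cdot u)^2\le n\,\mathrm{KL}(\pi\|J\pi)+\log\mathbb E\exp\Big(\frac{d-1}4(\hat u\cdot u')^2\Big).$$
Average over $u'$ uniform on the unit sphere of $b^\perp$. The even moments of $\sqrt{d-1}\,\hat u\cdot u'$ are bounded by those of a standard normal variable. By Jensen's inequality, the last term therefore averages to at most $\log\sqrt2$. This proves (6).

Given an arbitrary estimator, apply a uniformly random orthogonal map to the hidden weights, run the estimator, and apply the inverse map to its output. The result is equivariant. Its overlaps at fixed $U$ have the same law as those of the original estimator at uniformly random $U$. By (R1), each $u_j$ is asymptotically orthogonal to $b$. The second claim now follows from (6). ∎

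## S6. Explicit activation and targets

For $\sigma=\mathrm{erf}$, Gaussian integration gives
$$m_1^2=\frac4{3\pi},\qquad\frac{m_3}{m_1}=-\frac23,\qquad\kappa_1+\kappa_2=\frac4{3\pi}\Big(\frac1{\sqrt5}-\frac13\Big)>0.$$
Hence $c_2>0>c_1$ and $A>0$.

In the first example, $\vartheta=0$ and $\Gamma=c_2\,\mathbb E[F(z)^2(z^2-1)]<0$. Such functions $F$ exist for every $q$, since only finitely many linear conditions are imposed. Theorem 2(b) applies.

In the second example, $\vartheta=m_1v^*$ and $y-\vartheta\cdot z=\sum_jv_j^*(\sigma(z_j)-m_1z_j)$. The identity $\mathbb E[F(z)(zz^T-I)]=\mathbb E\nabla^2F$ gives
$$\Gamma_0=\Big[\frac{2(\kappa_1+\kappa_2)^2}{(T+\kappa)^2}+\frac{m_3^2}{T+\kappa}\Big]\operatorname{diag}\big((v_j^*)^2\big)\succ0 .$$

In the third example, let $s_j=\operatorname{sign}z_j$. Then $y=(s_1+s_2+s_3-s_1s_2s_3)/2$ and $\vartheta=(1,1,1)/\sqrt{2\pi}$. Since $y^2=1$, the matrix $\Gamma$ is the compression of $(c_1-2c_2)\,\mathbb E[y(\vartheta\cdot z)(zz^T-I)]$. This expectation has diagonal entries $1/(2\pi)$ and off-diagonal entries $(2-2/\pi)/(2\pi)$. Therefore
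$$\Gamma=(2c_2-c_1)\,\frac{\pi-2}{2\pi^2}\,I_2\succ0 .$$
In the last two examples, Theorem 2(a) and (c) together recover the whole hidden subspace.
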